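# On Constraint Qualifications of a Quasiconvex Inequality at Almost Every Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how smooth a quasiconvex function $\phi$ on $\mathbb R^n$ must be for the inequality $\phi(p)\le t$ to satisfy the basic constraint qualification (BCQ) and strong BCQ at all boundary points for almost every $t$. In the classes $C^{k,\alpha}$ this is guaranteed if and only if $k+\alpha\ge\sigma_n$, where $\sigma_n=(n+1)/2$ for $2\le n\le 7$ and $\sigma_n=n-1-(n-2)/(4\lfloor n/4\rfloor-3)$ for $n\ge 8$. Below this threshold BCQ can fail for every real $t$. The number $\sigma_n$ is also the sharp exponent in the Morse–Sard theorem for quasiconvex functions. In particular, $C^4$ suffices in $\mathbb R^7$, whereas $C^5$ does not suffice in $\mathbb R^8$.

## 1 Introduction

Constraint qualifications relate the geometry of a feasible set to the function that describes it, and they underlie multiplier rules, duality and error bounds. For a continuous convex function $\phi$ and $S_t:=\{p:\phi(p)\le t\}$, the basic constraint qualification (BCQ) at a boundary point $p$ of $S_t$ reads
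$$N(S_t,p)=[0,+\infty)\partial\phi(p).\tag{1.1}$$
Zheng and Ng [15] introduced a quantitative version, strong BCQ, in order to characterize metric regularity. Hu [8] measured the gap between the two conditions by the end set of the subdifferential. Wei and Yao [13] carried both conditions and Hu's characterization over to nonconvex inequalities, using Clarke and Fréchet normal cones and subdifferentials.

These results concern one point of one level set. In the convex case we also know how often the qualifications hold: by Slater's condition, they hold at all boundary points for every $t>\inf\phi$. We ask what remains of this fact for the qualifications of [13] when the sets $S_t$ stay convex but $\phi$ does not, that is, when $\phi$ is quasiconvex. For such a function of class $C^1$, the qualifications reduce to $\nabla\phi(p)\ne0$. This is the nondegeneracy condition of Arrow and Enthoven [2] and Lasserre [9], so the question is one about critical values.

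For general functions on $\mathbb R^n$, the critical values form a null set in the class $C^n$ by Morse [10], and in $C^{n-1,1}$ by Bates [5]. Examples going back to Whitney [14] show that no smaller Hölder exponent suffices (cf. [11]). The later theorems of Bourgain, Korobkov and Kristensen [7] and of Azagra, Ferrera and Gómez-Gil [4] weaken the sense in which $n$ derivatives are required. Generic constraint qualifications were derived from Sard's theorem by Spingarn and Rockafellar [12], and for definable data by Bolte, Hochart and Pauwels [6]. We know of no earlier result in which quasiconvexity lowers the exponent $n$, and of no quasiconvex counterexample.

We prove that the exact exponent for quasiconvex functions is
$$\sigma_n:=\begin{cases}\dfrac{n+1}{2},&2\le n\le7,\\[2mm] n-1-\dfrac{n-2}{4\lfloor n/4\rfloor-3},&n\ge8.\end{cases}\tag{1.2}$$
If $k+\alpha\ge\sigma_n$, every quasiconvex $C^{k,\alpha}$ inequality satisfies strong BCQ at all boundary points of almost every level. If $k+\alpha<\sigma_n$, there is one for which BCQ fails somewhere on every level. The two formulas in (1.2) have different sources. The first comes from critical points at which all available derivatives vanish. The second comes from inflection points of finite odd order, whose values can have positive measure only when $n\ge8$.

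Section 2 contains definitions and three auxiliary lemmas. Section 3 proves the positive result, including the endpoint $k+\alpha=\sigma_n$. Section 4 constructs the counterexamples, and Section 5 concludes the paper.

## 2 Preliminaries

Throughout, $n\ge2$ and $d:=n-1$. We write $B_R$ for the closed ball of radius $R$ about the origin of $\mathbb R^d$, and $\mu$ for Lebesgue outer measure in any dimension. For an integer $k\ge1$ and $\alpha\in[0,1]$, the class $C^{k,\alpha}$ consists of the $C^k$ maps whose $k$th derivatives are locally $\alpha$-Hölder, with $C^{k,0}=C^k$. The letters $C,c$ denote positive constants that may change from line to line.

A function $\phi:\mathbb R^n\to\mathbb R$ is *quasiconvex* if the solution set $S_t$ of
$$\phi(p)\le t\tag{2.1}$$
is convex for every $t$. Following [13], inequality (2.1) satisfies *Clarke BCQ*, respectively *Clarke $\tau$-strong BCQ*, at $p\in{\rm bd}(S_t)$ if
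$$N_c(S_t,p)\subset[0,+\infty)\partial_c\phi(p),\qquad\text{respectively}\qquad \{v\in N_c(S_t,p):|v|\le1\}\subset[0,\tau]\partial_c\phi(p).$$
Here $N_c$ and $\partial_c$ are the Clarke normal cone and subdifferential. *Fréchet BCQ* and *Fréchet $\tau$-strong BCQ* are defined in the same way from the Fréchet normal cone and subdifferential, with equality in the first relation. "Strong BCQ" means $\tau$-strong BCQ for some $\tau>0$.

**Proposition 2.1.** *Let $\phi$ be quasiconvex and $C^1$, and let $p\in{\rm bd}(S_t)$. If $\nabla\phi(p)=0$, all four qualifications fail at $p$. Otherwise all four hold, with $\tau=1/|\nabla\phi(p)|$.*

**Proof.** Both subdifferentials equal $\{\nabla\phi(p)\}$. Both normal cones equal the normal cone of convex analysis, which is nonzero by the supporting hyperplane theorem. If $\nabla\phi(p)\ne0$, this cone is $[0,+\infty)\nabla\phi(p)$ by the implicit function theorem. $\Box$

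We record some arithmetic for later use. For odd $m\ge3$ put
$$\gamma_m(r):=1+(r-1)\frac{2m-1}{2m-2},\qquad\text{so that}\qquad \gamma_m(r)\ge d\iff r\ge n-1-\frac{n-2}{2m-1}.\tag{2.2}$$
An odd $m\ge3$ with $2m\le n-2$ exists exactly when $n\ge8$. The largest one is $m_n:=2\lfloor n/4\rfloor-1$, and $\gamma_{m_n}(\sigma_n)=d$. Since $2m_n+2\le n\le 2m_n+5$,
$$\frac{n+1}2<n-3<\sigma_n<n-2\qquad(n\ge8).\tag{2.3}$$

The first lemma is a form of the density argument used for the endpoint case of Sard's theorem (cf. [5]).

**Lemma 2.1.** *Let $Z\subset\mathbb R^{d'}$, $\gamma\ge d'$ and $\gamma>1$. If $w:Z\to\mathbb R$ satisfies $|w(\xi)-w(\zeta)|\le C|\xi-\zeta|^\gamma$ locally on $Z$, then $\mu(w(Z))=0$.*

**Proof.** By localizing and extending $w$ to the closure, we may assume that $Z$ is compact and that the estimate holds on all of $Z$. Fix an integer $L$. Consider the $O(\rho^{-d'})$ cubes of a grid of side $\rho\le1$ that meet $Z$, and split each into $L^{d'}$ equal subcubes.

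Suppose that all subcubes of a cube meet $Z$. Any two points of $Z$ in this cube are joined by a chain in $Z$ with $O(L)$ steps of length $O(\rho/L)$. Hence $w$ oscillates there by at most $CL^{1-\gamma}\rho^\gamma$.

Every other cube has a subcube inside $\{0<{\rm dist}(\cdot,Z)\le\sqrt{d'}\rho\}$, and the measure of this set tends to $0$ with $\rho$. So there are $o(\rho^{-d'})$ such cubes, and $w$ oscillates by at most $C\rho^\gamma$ on each. Letting $\rho\to0$ gives $\mu(w(Z))\le CL^{1-\gamma}$. Now let $L\to\infty$. $\Box$

The second lemma is the classical weak form of Mahler's inequality.

**Lemma 2.2.** *If $D\subset\mathbb R^d$ is compact and convex with $0\in{\rm int}\,D$, and $D^\circ$ is its polar, then $\mu(D)\mu(D^\circ)\ge c_d>0$.*

**Proof.** John's theorem gives a centered ellipsoid $\mathcal E$ and a point $a$ with $a+\mathcal E\subset D\subset a+d\mathcal E$. Since $0\in D$, we have $D\subset2d\mathcal E$. Thus $\mu(D)\mu(D^\circ)\ge(2d)^{-d}\mu(\mathcal E)\mu(\mathcal E^\circ)=(2d)^{-d}\mu(B_1)^2$. $\Box$

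The third lemma is a variant of Morse's decomposition [10] (see [11] for Hölder classes). We need parametrizations of class $C^2$, so we include the proof.

**Lemma 2.3.** *Let $\Omega\subset\mathbb R^d$ be open, and let $f$ be a vector-valued $C^{l,\alpha}$ map on $\Omega$, $l\ge1$. Then $f^{-1}(0)$ is covered by countably many sets $\psi(Z)$ of the following kind. The set $Z$ lies in an open ball $V\subset\mathbb R^{d'}$ with $0\le d'\le d$, the map $\psi$ is $C^2$ from a neighborhood of $\overline V$ into $\Omega$, and one of the following holds:*

(a) *$|f(\psi(\xi))|\le C|\xi-\zeta|^{l+\alpha}$ for all $\xi\in V$ and $\zeta\in Z$;*

(b) *$|f(\psi(\xi))|\le C|\xi-\zeta|^{l}$ for all $\xi\in V$ and $\zeta\in Z$, and $Z$ is a Lipschitz image of a subset of $\mathbb R^{d-1}$.*

**Proof.** We use induction on $d+l$, the case $d=0$ being trivial. If $l=1$, take $\psi$ to be the identity on small balls. The zeros with $Df=0$ give pieces of type (a). The other zeros lie locally on $C^1$ hypersurfaces and give pieces of type (b).

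Let $l\ge2$. To cover the zeros with $Df=0$, apply the induction hypothesis to $Df$ and keep only those $\zeta$ with $f(\psi(\zeta))=0$. Integration along $[\zeta,\xi]$ raises the exponent by one and preserves the type.

Near a zero with $Df\ne0$, the set $f^{-1}(0)$ lies on a hypersurface with a $C^l$ parametrization $\chi$ over an open subset of $\mathbb R^{d-1}$. Apply the induction hypothesis to $f\circ\chi$ and compose the resulting maps with $\chi$. The compositions are $C^2$, and the pieces are of type (b) because $d'\le d-1$. $\Box$

## 3 Constraint qualifications at almost every level

In this section $\phi:\mathbb R^n\to\mathbb R$ is quasiconvex and of class $C^{k,\alpha}$, and $s:=k+\alpha$.

Call a value $t$ *exceptional* if $t=\inf\phi$ or if $\phi^{-1}(t)$ has an interior point. There are at most countably many such values. A critical point $p$ has *order* $m\in\{2,\dots,k\}$ if $D^m\phi(p)$ is its first nonzero derivative. It is *flat* if $D^j\phi(p)=0$ for $1\le j\le k$. Among the critical points with nonexceptional value, let $\Sigma_m$ be the set of those of order $m$, and $\Sigma_\infty$ the set of the flat ones.

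We begin by writing the level sets locally as concave graphs.

**Lemma 3.1.** *Suppose that $\phi(\bar p)$ is not exceptional. There are affine coordinates $(x,z)\in\mathbb R^d\times\mathbb R$ with origin $\bar p$, a bounded open interval $J\ni\phi(\bar p)$, and concave $2$-Lipschitz functions $u_t:B_2\to(-1,1)$, increasing in $t\in J$, such that*
$$\phi(x,u_t(x))=t,\qquad \phi(x,z)\le t\iff z\le u_t(x)\qquad(x\in B_2,\ |z|\le1).\tag{3.1}$$
*If $\bar p\in\Sigma_m$, then $m$ is odd. In this case, after multiplying $\phi$ by a positive constant, one can also arrange that*
$$\Big|\frac{\partial_z^m\phi}{m!}-1\Big|\le\frac1{20}\quad\text{on }B_2\times[-1,1],\tag{3.2}$$
*and that the zeros of $\partial_z^{m-1}\phi$ in this set form the graph of a $C^{k-m+1,\alpha}$ function $g:B_2\to(-1,1)$.*

**Proof.** The set of vectors $b$ with $\phi(\bar p-b)<\phi(\bar p)$ is open and nonempty. For these vectors, quasiconvexity gives $\phi(\bar p+b)\ge\phi(\bar p)$. Equality cannot hold for all of them, since $\phi(\bar p)$ is not exceptional. Hence
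$$\phi(\bar p-b)<\phi(\bar p)<\phi(\bar p+b)$$
for all $b$ in a nonempty open set. Take such a $b$ as the last coordinate vector $e_n$. If the other coordinate vectors and $J$ are small enough, then $\phi(x,-1)<t<\phi(x,1)$ for $x\in B_3$ and $t\in J$. Put
$$u_t(x):=\max\{z\in[-1,1]:\phi(x,z)\le t\}.$$
Continuity of $\phi$ and convexity of $S_t$ give (3.1) and the concavity of $u_t$ on $B_3$. Since $|u_t|<1$ on $B_3$, it is $2$-Lipschitz on $B_2$.

If $\bar p\in\Sigma_m$, choose $b$ so that also $f(z):=\phi(\bar p+zb)$ has $f^{(m)}(0)\ne0$. By quasiconvexity, $f\le f(0)$ on $[-1,0]$ and $f\ge f(0)$ on $[0,1]$. So $m$ is odd and $f^{(m)}(0)>0$. We may therefore replace $b$ by a small positive multiple, and then shorten the other coordinate vectors. After normalizing $\phi$, this yields (3.2) together with $\partial_z^{m-1}\phi(x,-1)<0<\partial_z^{m-1}\phi(x,1)$. The implicit function theorem provides $g$. $\Box$

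Put $U:=\{(x,z):|x|<1,\ |z|<1,\ \phi(x,z)\in J\}$. Each of the sets $\Sigma=\Sigma_m$ or $\Sigma=\Sigma_\infty$ is covered by countably many such neighborhoods centered at its points. It therefore suffices in each case to prove $\mu(\phi(\Sigma\cap U))=0$. Note that $\Sigma_m\cap U$ lies on the graph of $g$.

### 3.1 Flat points and points of high order

A degenerate critical point forces a large gap between nearby level graphs. We count these gaps both for the functions $u_t$ and for their conjugates. The idea of pairing a cap with a dual cap through Mahler's inequality is used in polytope approximation by Arya, da Fonseca and Mount [3].

For a continuous function $u$ on $B_2$, let
$$u^*(q):=\max_{x\in B_2}\big(u(x)-|x|^2-\langle q,x\rangle\big).$$

**Lemma 3.2.** *Let $u\le v$ be concave $2$-Lipschitz functions on $B_2$ and let $0<h<1$. Suppose that $v(x_0)-u(x_0)\ge h$ for some $x_0\in B_1$. Then the sets*
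$$A:=\{x\in B_2:v(x)-u(x)\ge h/2\},\qquad A^*:=\{q\in B_7:v^*(q)-u^*(q)\ge h/2\}$$
*satisfy $\mu(A)\mu(A^*)\ge ch^d$, where $c$ depends only on $d$.*

**Proof.** Let $q_1$ be a supergradient of $u$ at $x_0$. On $B_2-x_0$ define the concave functions
$$\tilde u(y):=u(x_0+y)-u(x_0)-\langle q_1,y\rangle-|y|^2,\qquad \tilde v(y):=\tilde u(y)+(v-u)(x_0+y).$$
Since $-4|y|-|y|^2\le\tilde u(y)\le-|y|^2$, the convex set $D:=\{\tilde u\ge-h\}$ satisfies $B_{h/5}\subset D\subset B_{\sqrt h}$. For $y\in D$ we have $\tilde v(y/4)\ge\frac34h-\frac14h$ and $\tilde u(y/4)\le0$. Thus $x_0+\frac14D\subset A$.

Let $q\in\frac h2D^\circ$, so that $|q|\le5/2$. On $D$ we have $\tilde u(y)+\langle q,y\rangle\le h/2$. The same holds outside $D$: there $y=\lambda y'$ with $y'\in{\rm bd}(D)$ and $\lambda>1$, and concavity gives $\tilde u(y)\le-\lambda h$. Put $q':=q_1-2x_0-q\in B_7$. The inequality just proved says that
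$$u^*(q')\le u(x_0)-|x_0|^2-\langle q',x_0\rangle+h/2,$$
and the right side is at most $v^*(q')-h/2$. So $A^*$ contains a translate of $-\frac h2D^\circ$. Lemma 2.2 finishes the proof. $\Box$

We now set up the count. Let $(\Sigma,r)$ be either $(\Sigma_\infty,s)$ or $(\Sigma_m,m)$. By Taylor's formula there is $C_0>0$ such that
$$|\phi(x,z')-\phi(x,z)|\le C_0|z'-z|^r\qquad\big((x,z)\in\Sigma\cap U,\ |z'|\le1\big).\tag{3.3}$$
For small $h>0$, put $\delta:=2C_0h^r$ and $t_i:=i\delta$. We use only those integers $i$ for which $t_i,t_{i+1}\in J$. Let
$$I_i(x):=[u_{t_i}(x),u_{t_{i+1}}(x)],$$
and let $\Delta_i(x)$ be the length of this interval. Denote by $N$ the number of $i$ with $\max_{B_1}\Delta_i\ge h$.

If $(x,z)\in\Sigma\cap U$ and $\phi(x,z)\in(t_i,t_{i+1}]$, then $z\in I_i(x)$. By (3.3), $\delta\le2C_0\Delta_i(x)^r$, that is, $\Delta_i(x)\ge h$. Consequently
$$\mu(\phi(\Sigma\cap U))\le(N+2)\delta.\tag{3.4}$$
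Define
$$\nu(x):=\#\{i:\Delta_i(x)\ge h/2\},\qquad \nu^*(q):=\#\{i:u^*_{t_{i+1}}(q)-u^*_{t_i}(q)\ge h/2\}.$$
Both numbers are at most $4/h$, because $u_t(x)$ and $u_t^*(q)$ increase in $t$ by at most $2$ in total. Lemma 3.2 and the Cauchy–Schwarz inequality give
$$N^2h^d\le C\int_{B_2}\nu(x)\,dx\int_{B_7}\nu^*(q)\,dq.\tag{3.5}$$

The next two propositions improve the bound $4/h$ in different ways.

**Proposition 3.1.** *If $s\ge(n+1)/2$, then $\mu(\phi(\Sigma_\infty))=0$.*

**Proof.** Fix $x\in B_2$ and put $f:=\phi(x,\cdot)$. We claim that $h\nu(x)\to0$ as $h\to0$.

Let $Z:=\{f'=\dots=f^{(k)}=0\}$. Every point of $\{f'=0\}\setminus Z$ is an isolated zero of some $f^{(j)}$, so there are countably many such points. At a density point $z$ of $Z$ we have ${\rm dist}(z',Z)=o(|z'-z|)$, and hence $f^{(k)}(z')=o(|z'-z|^\alpha)$. For $\alpha=0$ this follows from continuity. Thus almost every $z$ satisfies
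$$f'(z)\ne0\qquad\text{or}\qquad f(z')-f(z)=o(|z'-z|^s)\ \text{ as }z'\to z.\tag{3.6}$$

Fix $L>1$, and let $V_h$ be the union of the intervals $I_i(x)$ with length in $[h/2,Lh]$. Between the endpoints of each of them, $f$ increases by $2C_0h^s$. Since $s>1$, either alternative in (3.6) implies $z\notin V_h$ for all small $h$. Therefore $\mu(V_h)\to0$. At most $2/(Lh)$ intervals are longer than $Lh$, so
$$h\nu(x)\le2\mu(V_h)+2/L.$$
As $L$ is arbitrary, the claim follows.

By dominated convergence and (3.5), $N=o(h^{-(d+2)/2})$. Hence $N\delta=o(h^{s-(n+1)/2})$, and (3.4) gives the result. $\Box$

**Proposition 3.2.** *If $2m\ge n$, then $\mu(\phi(\Sigma_m))=0$.*

**Proof.** All constants below are independent of $h$, $x$ and $q$. Put $f:=\phi(x,\cdot)$, where $x\in B_2$. For $t<t'$ in $J$, the function $f$ maps $[u_t(x),u_{t'}(x)]$ into $[t,t']$. Taking the $m$th finite difference across this interval and using (3.2), we obtain
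$$(u_{t'}(x)-u_t(x))^m\le C(t'-t).\tag{3.7}$$
In particular $\Delta_i(x)\le Ch$.

Suppose that $\Delta_i(x)\ge h/2$. For $1\le j<m$, the $j$th finite difference across $I_i(x)$ shows that $|f^{(j)}|\le Ch^{m-j}$ at some point of $I_i(x)$. By (3.2) and descending induction on $j$, these bounds hold throughout $I_i(x)$. Taylor's formula then gives
$$|f(z)-t_i|\le C\big(|z-u_{t_i}(x)|+h\big)^m\qquad(|z|\le1).\tag{3.8}$$
The bound for $j=m-1$, together with (3.2), also shows that $I_i(x)$ lies within distance $Ch$ of $g(x)$. Since these intervals do not overlap,
$$\nu(x)\le C.\tag{3.9}$$

Next fix $q$. Put $H(t):=u_t^*(q)$ and $T:=\{t_i:H(t_{i+1})-H(t_i)\ge h/2\}$. Let $t_i<t_j$ belong to $T$, and let $x$ attain the maximum defining $H(t_{i+1})$. Then
$$H(t)-H(t_{i+1})\ge u_t(x)-u_{t_{i+1}}(x)\qquad(t\in J).$$
With $t=t_i$, this gives $\Delta_i(x)\ge h/2$, so (3.8) applies. With $t=t_j$, it gives
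$$u_{t_j}(x)-u_{t_i}(x)\le H(t_j)-H(t_{i+1})+Ch\le C\big(H(t_j)-H(t_i)\big).$$
Using (3.7) for the left inequality and (3.8) for the right one, we conclude that
$$c\big(H(t_j)-H(t_i)\big)^m\le t_j-t_i\le C\big(H(t_j)-H(t_i)\big)^m.\tag{3.10}$$

This forces gaps in $Y:=H(T)$ at every scale. Split a half-open interval of length $\lambda$ into $L\ge3$ equal half-open parts, and suppose that they contain points $y_1<\dots<y_L$ of $Y$, one in each. By (3.10),
$$(\lambda/3)^m\le(y_L-y_1)^m\le C\sum_{j<L}(y_{j+1}-y_j)^m\le CL(2\lambda/L)^m.$$
This is impossible for a sufficiently large fixed $L$. By iteration, $Y$ is covered for every $j$ by $(L-1)^j$ intervals of length $3L^{-j}$. The points of $Y$ are $h/2$-separated, so
$$\nu^*(q)=\#Y\le Ch^{-\theta},\qquad\theta:=\frac{\log(L-1)}{\log L}<1.$$
Now (3.5) and (3.9) yield $N\delta\le Ch^{m-(d+\theta)/2}$. This tends to $0$ because $2m\ge d+1$, and (3.4) finishes the proof. $\Box$

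### 3.2 Points of low order

For the remaining orders we estimate $\phi$ along the graph of $g$. The first step of the next proof is the homogeneous case of the description of odd quasiconvex polynomials in [1].

**Proposition 3.3.** *If $2m=n-1$ and $s\ge(n+1)/2$, then $\mu(\phi(\Sigma_m))=0$.*

**Proof.** Since $s\ge m+1$, the function $g$ is $C^{1,1}$. Let $p=(x,g(x))\in\Sigma_m\cap U$ and $t:=\phi(p)$. The polynomial
$$P(y):=\lim_{\lambda\downarrow0}\lambda^{-m}\big(\phi(p+\lambda y)-t\big)$$
is quasiconvex, odd and homogeneous, and $P(e_n)>0$. The convex cone $\{P\le0\}$ therefore lies in a half-space $\{\langle a,\cdot\rangle\le0\}$. By oddness and continuity, it equals that half-space.

For $\lambda>0$, the closed convex set $\{P\le\lambda\}$ contains $a^\perp$, so it is invariant under translations along $a^\perp$. It follows that $P=\langle a,\cdot\rangle^m$ after rescaling $a$. Hence $\nabla\partial_z^{m-1}\phi(p)$ is a nonzero multiple of $a$, and $p+a^\perp$ is the tangent plane to the graph of $g$.

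Convexity of $S_t$ gives $S_t-p\subset\{P\le0\}$. Thus $u_t$ lies below this tangent plane, and
$$u_t(x')\le g(x')+C|x'-x|^2\qquad(x'\in B_1).$$
Let $p'=(x',g(x'))\in\Sigma_m\cap U$ satisfy $\phi(p')\le t$. Then $g(x')\le u_t(x')$, and (3.3) at $p'$ gives
$$0\le\phi(p)-\phi(p')=\phi(x',u_t(x'))-\phi(x',g(x'))\le C|x-x'|^{2m}.$$
Since $2m=d$, Lemma 2.1 applies. $\Box$

The second formula in (1.2) enters through the following proposition.

**Proposition 3.4.** *If $m\ge3$ is odd, $2m\le n-2$ and $s\ge\sigma_n$, then $\mu(\phi(\Sigma_m))=0$.*

**Proof.** Here $n\ge8$ and $m\le m_n$. By (2.3), $k\ge n-3\ge2m-1$. Thus (2.2) gives
$$\gamma_m(s)\ge d,\qquad\gamma_m(k)=k+\frac{k-1}{2m-2}\ge k+1\ge d-1.\tag{3.11}$$

Apply Lemma 2.3, with $l=k-m+1\ge3$, to
$$f(x):=D^{m-1}\phi(x,g(x))\quad\text{on}\quad\Omega:=\{x:(x,g(x))\in U\}.$$
Fix one piece $(\psi,V,Z)$. Put $r:=s$ if it is of type (a), and $r:=k$ otherwise. Define
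$$\Gamma:=(\psi,g\circ\psi),\qquad w:=\phi\circ\Gamma,\qquad v_t:=u_t\circ\psi-g\circ\psi,$$
and keep in $Z$ only the points $\zeta$ with $\Gamma(\zeta)\in\Sigma_m$. It suffices to prove $\mu(w(Z))=0$.

Lemma 2.3 gives the case $j=m-1$ of
$$|D^j\phi(\Gamma(\eta))|\le C|\eta-\zeta|^{r-j}\qquad(\eta\in V,\ \zeta\in Z,\ 1\le j\le m-1).\tag{3.12}$$
The other cases follow by successive integration along $[\zeta,\eta]$. Moreover, $u_t$ is concave and $2$-Lipschitz, while $\psi$ and $g\circ\psi$ are $C^2$. Hence
$$v_t(\eta)+v_t(\eta+2a)\le2v_t(\eta+a)+C_1|a|^2\qquad(t\in J,\ \ \eta,\eta+2a\in V).\tag{3.13}$$

Fix $\zeta\in Z$ and $0<\rho\le1$ such that the closed ball $B(\zeta,3\rho)$ lies in $V$. Put
$$\varepsilon:=\rho^{(r-1)/(m-1)}.$$
Then $\varepsilon\le\rho^2$, and $\rho^{r-j}\le\varepsilon^{m-j}$ for $1\le j<m$. Expand $\phi$ in the variable $z$ about $\Gamma(\eta)$. By (3.2), (3.12) and Young's inequality,
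$$|t-w(\eta)-v_t(\eta)^m|\le\tfrac1{10}|v_t(\eta)|^m+C_2\varepsilon^m\qquad\big(t\in J,\ \eta\in B(\zeta,3\rho)\big).\tag{3.14}$$
The constants $C_1,C_2$ do not depend on $\zeta$ or $\rho$.

Call an oriented segment $[\eta,\eta+a]$ *steep* if
$$|a|\le\sqrt\varepsilon\qquad\text{and}\qquad w(\eta+a)-w(\eta)\ge K\varepsilon^m,$$
where $K$ is a large constant depending only on $C_1,C_2,m$. We claim that if $[\eta,\eta+a]$ is steep and $[\eta,\eta+2a]\subset B(\zeta,3\rho)$, then one of the two halves of $[\eta+a,\eta+2a]$ is steep.

Take $t:=w(\eta)$. By (3.1), $v_t(\eta)\ge0$ and $\Lambda:=-v_t(\eta+a)>0$. By (3.14),
$$K\varepsilon^m\le w(\eta+a)-t\le1.1\Lambda^m+C_2\varepsilon^m.$$
We choose $K$ so large that this forces $C_2\varepsilon^m\le0.1\Lambda^m$ and $C_1\varepsilon\le0.1\Lambda$. Then $w(\eta+a)-t\le1.2\Lambda^m$, and (3.13) gives $v_t(\eta+2a)\le-1.9\Lambda$. Since $m\ge3$, another use of (3.14) yields
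$$w(\eta+2a)-t\ge0.9(1.9\Lambda)^m-0.1\Lambda^m\ge6\Lambda^m\ge3\big(w(\eta+a)-t\big).$$
So $w(\eta+2a)-w(\eta+a)\ge2K\varepsilon^m$, which proves the claim.

Suppose that $B(\zeta,\rho)$ contains a steep segment. Repeated use of the claim produces steep segments whose lengths tend to $0$. The iteration stays in $B(\zeta,3\rho)$, because the total advance is at most $2\sqrt\varepsilon\le2\rho$. This contradicts the uniform continuity of $w$ on that ball. Hence $B(\zeta,\rho)$ contains no steep segment.

Given $\xi$ with $|\xi-\zeta|=\rho$, cut $[\zeta,\xi]$ into at most $2\rho/\sqrt\varepsilon$ segments of length at most $\sqrt\varepsilon$. None of them is steep in either orientation, so
$$|w(\xi)-w(\zeta)|\le2K\rho\,\varepsilon^{m-1/2}=2K|\xi-\zeta|^{\gamma_m(r)}.$$
For a piece of type (a), Lemma 2.1 and (3.11) now give $\mu(w(Z))=0$. For a piece of type (b), they give the same conclusion after $w$ is composed with the Lipschitz parametrization of $Z$. $\Box$

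Combining the four propositions gives the positive result.

**Theorem 3.1.** *Let $\phi:\mathbb R^n\to\mathbb R$ be quasiconvex and of class $C^{k,\alpha}$ with $k+\alpha\ge\sigma_n$. Then the critical values of $\phi$ form a null set. For almost every $t$, inequality (2.1) satisfies Clarke and Fréchet BCQ and strong BCQ at every point of ${\rm bd}(S_t)$.*

**Proof.** By (1.2) and (2.3), $s\ge(n+1)/2$. The exceptional values are countable, and Proposition 3.1 treats $\Sigma_\infty$. By Lemma 3.1, $\Sigma_m$ is empty for even $m$. For odd $m$, Propositions 3.2, 3.3 and 3.4 treat the cases $2m\ge n$, $2m=n-1$ and $2m\le n-2$. Since $\phi=t$ on ${\rm bd}(S_t)$, the last assertion follows from Proposition 2.1. $\Box$

## 4 Failure of constraint qualifications at every level

In this section we show that $\sigma_n$ cannot be lowered. As in Whitney's example [14], the critical values are encoded by the addresses of points in a Cantor set. The additional task is to keep the curvature of all level sets bounded, so that one change of variables makes the sublevel sets convex.

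Let $F(x,y)$ be a $C^2$ function on $\mathbb R^d\times\mathbb R$ with $F_y>0$. Let $v$ be the implicit function whose graph is the level set through $(x,y)$, and put $\kappa_F(x,y):=\|D^2v(x)\|$. Implicit differentiation gives
$$\nabla v=-\frac{F_x}{F_y},\qquad\kappa_F\le\frac{\|F_{xx}\|+2|F_{xy}||\nabla v|+|F_{yy}||\nabla v|^2}{F_y}.\tag{4.1}$$

**Lemma 4.1.** *Let $F_j$ be $C^2$ functions with $\partial_yF_j>0$, $F_j(x,\mathbb R)=\mathbb R$ for all $x$, and $\kappa_{F_j}\le K$. If $F_j\to F$ pointwise, then $\phi(x,z):=F(x,z+K|x|^2)$ is quasiconvex.*

**Proof.** Each sublevel set of $F_j(x,z+K|x|^2)$ is the hypograph of a concave function $v(x)-K|x|^2$. Quasiconvexity is preserved under pointwise limits. $\Box$

The change of variables in Lemma 4.1 is a smooth diffeomorphism, so it preserves the smoothness class and the critical values.

We also use the following standard fact. Let $0<\lambda<1$, and let $f_j$ be smooth functions with
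$$\|D^if_j\|_\infty\le C_i\lambda^{j(r-i)}\qquad(i,j\ge0).\tag{4.2}$$
If $k+\alpha<r$, then $\sum_jf_j$ is $C^{k,\alpha}$ and may be differentiated $k$ times term by term. Indeed, interpolation between $i=k$ and $i=k+1$ bounds the $\alpha$-Hölder seminorm of $D^kf_j$ by $C\lambda^{j(r-k-\alpha)}$.

In both constructions $L\ge5$ is a large integer, $\rho:=1/(10L)$, and $x_0,\dots,x_{L^d-1}$ is an enumeration of the grid $L^{-1}\{0,\dots,L-1\}^d$. The first construction uses a parabolic scaling.

**Proposition 4.1.** *If $k+\alpha<(n+1)/2$, there is a quasiconvex $\phi\in C^{k,\alpha}(\mathbb R^n)$ such that ${\rm bd}(S_t)$ contains a critical point for every $t\in\mathbb R$.*

**Proof.** Fix $r$ with $k+\alpha<r<(n+1)/2$. Put $M:=L^{d+2}$, and take $L$ so large that $M^{-1}\le\rho^{2r}$. Let $Q:=[-2,2]^n$. For $0\le a<L^d$ and $0\le b<L^2$, set
$$i:=a+bL^d,\qquad y_b:=b/L^2,\qquad T_i(x,y):=(x_a+\rho x,\ y_b+\rho^2y).$$
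The $M$ boxes $T_i(Q)$ are disjoint and lie in $(-1,1)^n$.

Fix $a$. On the interval $|y-y_b|\le2\rho^2$, consider the affine function $M^{-1}(i+\rho^{-2}(y-y_b))$. Its range is $[(i-2)/M,(i+2)/M]$. Since $L^d>4$, these ranges are disjoint and increase with $b$, and they lie in $(-3/2,3/2)$. So there is a smooth function $G_a$ on $\mathbb R$ that extends all these affine functions, has $G_a'>0$, and equals $y$ for $|y|\ge3/2$.

Choose smooth cutoffs $0\le\chi_a\le1$ that equal $1$ on $x_a+\rho[-2,2]^d$ and are supported in the disjoint cubes $x_a+\rho[-3,3]^d$. Put
$$H(x,y):=\sum_a\chi_a(x)\big(G_a(y)-y\big),\qquad G(x,y):=y+H(x,y).$$
Then $H$ has compact support in ${\rm int}\,Q$, $G_y>0$, $K:=\sup\kappa_G<\infty$, and
$$G(T_i(x,y))=(i+y)/M\quad\text{on }Q.\tag{4.3}$$

For $i_0\in\mathbb Z$ let $R_{i_0}(x,y):=(x+5i_0e_1,\,y+i_0)$. Let $\mathcal T_j$ be the set of maps $T=R_{i_0}\circ T_{i_1}\circ\dots\circ T_{i_j}$. We call the disjoint boxes $T(Q)$, $T\in\mathcal T_j$, the cells of generation $j$. Define
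$$F_0(x,y):=y,\qquad F_{j+1}:=F_j+M^{-j}\sum_{T\in\mathcal T_j}H\circ T^{-1}.$$
Write $t_T:=\sum_{l=0}^ji_lM^{-l}$. By (4.3) and induction, for $T\in\mathcal T_j$ we have on $Q$
$$F_j\circ T=t_T+M^{-j}y,\qquad F_{j+1}\circ T=t_T+M^{-j}G.\tag{4.4}$$
The scaling $(x,y)\mapsto(\rho x,\rho^2y)$ preserves second derivatives of graphs. Away from the interiors of the cells of generation $j$, the functions $F_{j+1}$ and $F_j$ agree locally. Hence $\partial_yF_j>0$ and $\kappa_{F_j}\le K$ for all $j$. Also $F_j-y$ is bounded.

The differences $F_{j+1}-F_j$ satisfy (4.2) with $\lambda=\rho^2$. So $F:=\lim F_j$ is $C^{k,\alpha}$, and Lemma 4.1 gives a quasiconvex function $\phi$.

Write an arbitrary $t\in\mathbb R$ as $\sum_{l\ge0}i_lM^{-l}$, with $i_0\in\mathbb Z$ and $0\le i_l<M$ for $l\ge1$. Let $p$ be the common point of the corresponding nested cells. By (4.4) and $r>1$,
$$F(p)=t,\qquad\nabla F(p)=\lim_j(M\rho^2)^{-j}e_n=0.$$
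Finally, $F_y>0$ except at points lying in cells of every generation, and the set of those points contains no segment. Thus $F$ is strictly increasing in $y$, and $p\in{\rm bd}\{F\le t\}$. $\Box$

The second construction places critical points of order $m_n$ on a hypersurface.

**Proposition 4.2.** *If $n\ge8$ and $k+\alpha<\sigma_n$, the conclusion of Proposition 4.1 holds.*

**Proof.** Let $m:=m_n$. By (2.3), we can fix $r$ with $\max\{k+\alpha,2m-1\}<r<\sigma_n$. Then $r<\gamma_m(r)<d$. Put $M:=L^d$, and take $L$ so large that $M^{-1}\le\rho^{\gamma_m(r)}$.

Now let $Q:=[-2,2]^d$, $T_i(x):=x_i+\rho x$ for $0\le i<M$, and $R_{i_0}(x):=x+5i_0e_1$. Define $\mathcal T_j$ and the cells as before, and let $E_j\subset\mathbb R^d$ be the union of the cells of generation $j$.

Choose smooth functions $W$ and $0\le\chi\le1$, compactly supported in ${\rm int}\,Q$, such that $W=i/M$ and $\chi=1$ on each $T_i(Q)$. Put
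$$W_j:=\sum_{T\in\mathcal T_j}W\circ T^{-1},\qquad\chi_j:=\sum_{T\in\mathcal T_j}\chi\circ T^{-1}.$$
Choose also a smooth function $w_*$, with bounded first and second derivatives, that equals $i_0$ on $R_{i_0}(Q)$ for every $i_0\in\mathbb Z$. Define
$$F(x,y):=y^m+w_*(x)+\sum_{j\ge0}\Big[M^{-j}W_j(x)+\rho^{jr}\big(1-\chi_j(x)\big)\arctan(y/\rho^j)\Big].$$
Let $F_N$, $N\ge1$, be given by the same formula with $W_j$ and $\chi_j$ replaced by $0$ for $j\ge N$. The terms of these series satisfy (4.2) with $\lambda=\rho$. Hence $F$ and $F_N$ belong to $C^{k,\alpha}\cap C^2$, and $F_N\to F$. Clearly $\partial_yF_N>0$ and $F_N(x,\mathbb R)=\mathbb R$.

We bound $\kappa_G$ for $G:=F_N$, independently of $N$. If $x\in E_N$, then $G_x$ and $G_{xx}$ vanish at $(x,y)$, so $\kappa_G(x,y)=0$.

Let $x\in E_j\setminus E_{j+1}$ with $j<N$. Only the term of index $j$ contributes to derivatives involving $x$. Moreover, $\chi_i(x)=1$ for $i<j$ and $\chi_i(x)=0$ for $i>j$. Put
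$$R:=\rho^j,\qquad\varepsilon:=R^{(r-1)/(m-1)},\qquad a:=|y|+\varepsilon.$$
Then
$$R^{r-1}=\varepsilon^{m-1},\qquad R^{-1}\le\varepsilon^{-1/2},\qquad M^{-j}\le R\,\varepsilon^{m-1/2}.$$
Keeping only $y^m$ and the term of index $j+1$, and separating the cases $|y|\le\varepsilon$ and $|y|>\varepsilon$, we find
$$G_y\ge my^{m-1}+\frac{(\rho R)^{r-1}}{1+y^2/(\rho R)^2}\ge ca^{m-1}.$$
Since $|\arctan u|\le|u|$ and $\varepsilon\le1$, we also have
$$\begin{aligned}
|G_x|&\le C\big(R^{r-2}|y|+M^{-j}R^{-1}\big)\le Ca^{m-1/2},\\
\|G_{xx}\|&\le C\big(R^{r-3}|y|+M^{-j}R^{-2}\big)\le Ca^{m-1},\\
|G_{xy}|&\le CR^{r-2}\le Ca^{m-3/2},\\
|G_{yy}|&\le C\big(|y|^{m-2}+R^{r-2}\big)\le Ca^{m-2}.
\end{aligned}$$
The constants do not depend on $j$ or $N$. If $x\notin E_0$, only $w_*$ contributes to derivatives involving $x$, and the same estimates hold with $R=\varepsilon=1$.

By (4.1), $|\nabla v|\le Ca^{1/2}$ and $\kappa_G\le C$. Lemma 4.1 therefore gives a quasiconvex function $\phi$.

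Write $t\in\mathbb R$ as $\sum_{l\ge0}i_lM^{-l}$, and let $x$ be the common point of the corresponding cells. Then $F(x,y)=y^m+t$ and $F_x(x,y)=0$ for all $y$. So $(x,0)$ is a critical point of $F$ that lies on ${\rm bd}\{F\le t\}$. $\Box$

We can now state the full characterization.

**Theorem 4.1.** *Let $n\ge2$, $k\ge1$ and $\alpha\in[0,1]$. The following statements are equivalent:*

(i) *$k+\alpha\ge\sigma_n$.*

(ii) *Every quasiconvex $\phi\in C^{k,\alpha}(\mathbb R^n)$ has a null set of critical values.*

(iii) *For every such $\phi$ and almost every $t$, inequality (2.1) satisfies Clarke and Fréchet strong BCQ at all points of ${\rm bd}(S_t)$.*

(iv) *For every such $\phi$ there is at least one $t$ for which (2.1) satisfies Clarke or Fréchet BCQ at all points of ${\rm bd}(S_t)$.*

**Proof.** Theorem 3.1 gives (i)$\Rightarrow$(ii), and Proposition 2.1 gives (ii)$\Rightarrow$(iii)$\Rightarrow$(iv). If (i) fails, use Proposition 4.1 for $n\le7$ and Proposition 4.2 for $n\ge8$. By Proposition 2.1, the resulting function violates (iv). $\Box$

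For integer smoothness, Theorem 4.1 and (2.3) give the following.

**Corollary 4.1.** *The least $k$ such that every quasiconvex $C^k$ function on $\mathbb R^n$ has a null set of critical values is $\lceil(n+1)/2\rceil$ for $2\le n\le7$, and $n-2$ for $n\ge8$.*

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\sigma_n$ | 3/2 | 2 | 5/2 | 3 | 7/2 | 4 | 29/5 | 33/5 | 37/5 | 41/5 | 89/9 |
| least $k$ | 2 | 2 | 3 | 3 | 4 | 4 | 6 | 7 | 8 | 9 | 10 |

**Remark 4.1.** In both examples $\inf\phi=-\infty$, so Slater's condition holds for every $t$. Nevertheless, for every $t$ some linear function attains its minimum over the convex set $S_t$ at a point with no Karush–Kuhn–Tucker multiplier. It suffices to take a supporting functional at a critical boundary point.

## 5 Conclusion

For a convex inequality, BCQ and strong BCQ hold at every level above the infimum. When only the solution sets are convex, their Clarke and Fréchet extensions can fail at every level, and the smoothness of the defining function decides whether this is possible. In the classes $C^{k,\alpha}(\mathbb R^n)$, the qualifications are guaranteed at almost every level exactly when $k+\alpha\ge\sigma_n$. Quasiconvexity thus lowers the Morse–Sard exponent by $(n-1)/2$ in dimensions two to seven, and by an amount strictly between two and three in every higher dimension.
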